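# Minimal Null Control Time of Single-Input Hyperbolic Networks of Finite Type

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when, and how fast, one boundary input can bring a network of linear hyperbolic Partial Differential Equations (PDEs) to rest in $L^2$. The graph, the boundary couplings and the position of the input are arbitrary. The velocities are constant, and the in-domain couplings are smooth and satisfy a rank condition that we call finite type. Null controllability in time $T$ holds if and only if a Hautus test holds uniformly on vertical strips and $T\ge\max\{\Theta,T_\infty\}$. Here $\Theta$ is the sum of the transport times, and $T_\infty$ is computed from minors of explicit block Toeplitz matrices. With several inputs, the same criterion decides every $T\ge\Theta$. The minimal time is not bounded in terms of the transport times. For a chain actuated at a junction, with fixed velocities and with the Hautus test satisfied, it can be arbitrarily large for polynomial couplings and infinite for smooth ones.

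**Keywords.** Networked Systems, Hyperbolic PDE, Null Controllability, Minimal Time

## 1 Introduction

Networks of hyperbolic PDEs model traffic, canals and transmission lines [2], and they usually have far fewer actuators than edges. The best that a controller can do is to bring such a network to rest in finite time. The least time in which this is possible limits every feedback design.

This time has been studied closely when all the components entering at one end of the domain are controlled. Russell [18] bounded it by a sum of two transport times. Sharper results are due to Coron and Nguyen [9] and to Hu and Olive [12, 13, 14]; in [13], the time is found from the behavior of the couplings at the uncontrolled end. For general boundary conditions and diagonal in-domain terms, Chitour, Fueyo, Mazanti and Sigalotti [8] showed that approximate and exact controllability never require more than the sum $\Theta$ of all transport times.

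For an actuator inside a network with in-domain couplings, the available results mainly concern exponential stabilization. Two subsystems actuated at their junction were treated in [17]. Braun, Auriol and Brivadis [4] treated three, assuming that the reflection coefficient $q_{11}$ at the end of the first subsystem is non-zero. They pointed out that for $q_{11}=0$ the input reaches the rest of the chain only through an in-domain coupling, and they raised the question of longer chains and arbitrary input locations. They have since stabilized general underactuated systems, under a Hautus condition and stability of the system without in-domain couplings [5, 6]. These stabilization theorems do not say whether the network can be brought to rest, or in what time.

We answer both questions for one input, constant velocities and smooth couplings of finite type (Theorem 4.5). For networks of $2\times2$ subsystems, finite type holds for generic boundary values of the couplings. With several inputs, we decide every time $T\ge\Theta$. The case $q_{11}=0$ shows a phenomenon that, to our knowledge, is new for these systems. For a chain with unit velocities, $\Theta=4$, coupling $(x(1-x))^p$ and a generic reflection at the junction, the minimal time is
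$$T_*=\max\{4,\,2p+3\}.$$
The input can only send smooth waves to the rest of this chain, so it must wait until repeated scattering has smoothed the state. Minimal times of non-geometric origin are known for parabolic systems [1], where the mechanism is different.

The proof converts the control problem into linear algebra on high-frequency expansions. The expansions are classical [3], and so is the use of block Toeplitz matrices to study a system at infinite frequency [19]. We use the corona theorem, as do [5, 11], and a Cayley–Hamilton argument in the spirit of [8].

Section 2 states the problem. Section 3 builds a time-delay representation and defines $T_\infty$. Section 4 proves the lower bounds, constructs the control, and evaluates the minimal time for chains.

## 2 Problem formulation

### 2.1 System under consideration

For $t\ge0$ and $x\in[0,1]$, consider
$$\partial_tw+\Lambda\partial_xw=\Sigma(x)w,\qquad w_{\rm in}(t)=Kw_{\rm out}(t)+BU(t),\tag{1}$$
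with $w(t,x)\in\mathbb R^n$ and $U(t)\in\mathbb R^m$. The velocities in $\Lambda=\operatorname{diag}(c_1,\dots,c_n)$ are non-zero constants, not necessarily distinct. The real matrices $K$ and $B$ are arbitrary, and $\Sigma\in C^\infty([0,1],\mathbb R^{n\times n})$.

Component $j$ leaves the domain at $o_j=1$ if $c_j>0$, and at $o_j=0$ if $c_j<0$. For a vector or matrix function $W(x)$, the $j$-th row of $W_{\rm out}$ is that of $W(o_j)$, and the $j$-th row of $W_{\rm in}$ is that of $W(1-o_j)$. We set
$$\mathcal BW=W_{\rm in}-KW_{\rm out},\qquad \theta_j=\frac1{|c_j|},\qquad\theta=\min_j\theta_j,\qquad\Theta=\sum_j\theta_j .$$

A network takes the form (1) once the states of its edges are stacked. Our main example is the chain of [4], with $N$ subsystems:
$$\begin{aligned}&\partial_tu_i+\lambda_i\partial_xu_i=\sigma_i^+(x)v_i,\qquad \partial_tv_i-\mu_i\partial_xv_i=\sigma_i^-(x)u_i,\\&u_i(t,0)=q_{ii}v_i(t,0)+q_{i,i-1}u_{i-1}(t,1),\\&v_i(t,1)=\rho_{ii}u_i(t,1)+\rho_{i,i+1}v_{i+1}(t,0)+\mathbf 1_{i=1}U(t).\end{aligned}\tag{2}$$
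Here $\lambda_i,\mu_i>0$ and $q_{10}=\rho_{N,N+1}=0$. We write $\tau_i=1/\lambda_i+1/\mu_i$, so that $\Theta=\sum_i\tau_i$.

System (1) is well posed [18], [2, Appendix A]. For $w^0\in L^2$ and $U\in L^2_{\rm loc}$, it has a unique solution in $C^0([0,\infty),L^2)$, with boundary traces in $L^2_{\rm loc}$. The solution and its traces depend continuously on the data, and free solutions grow at most exponentially.

**Definition 2.1.** System (1) is *null controllable in time $T$* if, for every $w^0\in L^2$, some $U\in L^2(0,T)$ gives $w(T,\cdot)=0$. The infimum of such times is denoted $T_*\in[0,\infty]$.

We allow complex data and controls. Taking real and imaginary parts shows that this does not change the definition.

### 2.2 Structural Assumptions

Let $\Phi(x,s)$ be the fundamental matrix of
$$sW+\Lambda W'=\Sigma W\tag{3}$$
with $\Phi(0,s)=I$. It is entire of exponential type in $s$, and bounded on vertical strips. Define
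$$H(s)=[\,\mathcal B\Phi(\cdot,s),\ B\,]\in\mathbb C^{n\times(n+m)} .$$

**Assumption 2.2.** For every $R>0$, $\ \inf_{|\operatorname{Re}s|\le R}\det\big(H(s)H(s)^*\big)>0$.

The pointwise condition $\operatorname{rank}H(s)=n$ is the Fattorini–Hautus test [10]. It plays the role of the spectral assumption in [4]. Assumption 2.2 will turn out to be necessary for null controllability. Our second assumption uses the notation of the next section.

## 3 Time-Delay Representation

### 3.1 Formal decoupling

Write $y$ for $1/s$ and $z^t$ for $e^{ts}$, and regard them for now as independent symbols. We look for a formal matrix solution of (3) of the form $MZ$, where
$$M(x,y)=\sum_{l\ge0}M_l(x)y^l,\qquad Z(x)=\operatorname{diag}\big(z^{\theta_j|x-o_j|}\big).$$
Since $Z'=-s\Lambda^{-1}Z$, this requires
$$M_0=\Lambda M_0\Lambda^{-1},\qquad M_{l+1}-\Lambda M_{l+1}\Lambda^{-1}=\Sigma M_l-\Lambda M_l'.\tag{4}$$
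The equations with $c_i\ne c_j$ give the entries $(i,j)$ of $M_{l+1}$. Those with $c_i=c_j$ form a linear differential system for the corresponding entries of $M_l$. At $x=0$, we take these entries from $I$ if $l=0$, and equal to zero if $l\ge1$.

This determines smooth matrices $M_l$. The matrix $M_0$ is invertible and block diagonal, with one block for each velocity. Hence $M_{0,\rm in}$ and $M_{0,\rm out}$ are invertible.

The boundary conditions now become a system of pure delays, with matrix
$$\mathbf H(z,y)=[\,\mathcal B(MZ),\ B\,]=\sum_{l\ge0}\mathbf H_l(z)y^l .$$
The entries of $\mathbf H_l$ are linear combinations of $1,z^{\theta_1},\dots,z^{\theta_n}$. For $k\ge1$, set
$$\mathbf S_k=\begin{pmatrix}\mathbf H_0&&\\ \vdots&\ddots&\\ \mathbf H_{k-1}&\cdots&\mathbf H_0\end{pmatrix}.$$
This matrix has full row rank $kn$, because the coefficient of $z^\Theta$ in $\det\mathcal B(M_0Z)$ is $\det M_{0,\rm in}\neq0$.

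Let $\nu_i(\mathbf S_k)$ be the smallest exponent of $z$ that occurs in an $i\times i$ minor of $\mathbf S_k$, with $\nu_0=0$. Define
$$T_k=\nu_{kn}(\mathbf S_k)-\nu_{kn-1}(\mathbf S_k),\qquad T_\infty=\sup_{k\ge1}T_k\in[0,\infty].\tag{5}$$

Let $\mathcal V$ be the ring of series $\sum_{t\ge0}a_tz^t$, with $a_t\in\mathbb C$, that have finitely many non-zero terms below each exponent. Let $\mathcal V_k=\mathcal V[y]/(y^k)$.

**Lemma 3.1.** *Let $T\ge0$. The equation $\mathbf HX=z^TI_n$ has a solution with entries in $\mathcal V_k$ if and only if $T\ge T_k$. In particular, $(T_k)$ is non-decreasing.*

*Proof.* In the basis $1,y,\dots,y^{k-1}$, multiplication by $\mathbf H$ has matrix $\mathbf S_k$. Each non-zero element of $\mathcal V$ is a power of $z$ times a unit. Gaussian elimination with a pivot of smallest exponent therefore gives
$$\mathbf S_k=P\,[\operatorname{diag}(z^{\delta_1},\dots,z^{\delta_{kn}}),\ 0]\,Q,\qquad0\le\delta_1\le\dots\le\delta_{kn},\tag{6}$$
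with $P,Q$ invertible over $\mathcal V$. By the Cauchy–Binet formula, $\nu_i=\delta_1+\dots+\delta_i$, so $T_k=\delta_{kn}$. The range of $\mathbf S_k$ contains $z^T\mathcal V^{kn}$ exactly when $T\ge\delta_{kn}$. ∎

**Assumption 3.2 (finite type).** Let $\mathbf H(0,y)$ be obtained by deleting all positive powers of $z$. Some $n\times n$ minor of $\mathbf H(0,y)$ is a non-zero power series in $y$.

We denote by $d$ the smallest order in $y$ of such a minor.

**Remark 3.3.** One has $d=0$ exactly when $\operatorname{rank}[K,B]=n$. The assumption also allows in-domain couplings to replace missing reflections.

For a network of $2\times2$ subsystems as in the first line of (2), it holds generically, whatever $K$ and $B$ are. Let $j'$ be the other component on the edge of $j$. Up to a unit, column $j$ of $\mathbf H(0,y)$ is $\epsilon_je_{j'}-Ke_j$, where $\epsilon_j=(M_{j'j}/M_{jj})(o_j,y)=O(y)$. By (4), the coefficient of $y$ in $\epsilon_j$ is a non-zero multiple of $\Sigma_{j'j}(o_j)$. The determinant of these $n$ columns is a non-zero polynomial in $\epsilon$, as it contains $\pm\prod_j\epsilon_j$. Its lowest homogeneous part shows that Assumption 3.2 holds when the values $\sigma_i^+(0),\sigma_i^-(1)$ avoid a proper algebraic set.

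### 3.2 Representation in the Laplace domain

Let $\Theta_\pm=\sum_{\pm c_j>0}\theta_j$, and define the entire functions
$$\Delta(s)=e^{-s\Theta_-}\det\mathcal B\Phi,\qquad G(x,s)=e^{-s\Theta_-}\Phi(x,s)\operatorname{adj}(\mathcal B\Phi)B .$$
For $\omega>0$, let $\Pi=\{\operatorname{Re}s\le\omega\}$. Let $\mathcal A$ be the algebra of bounded holomorphic functions in the interior of $\Pi$, and $\mathcal H^2$ the Hardy space there. By the Paley–Wiener theorem, $\mathcal H^2$ consists of the Laplace transforms of functions $f$ supported in $t\le0$ with $e^{-\omega t}f\in L^2$.

Since $1/s$ has a pole in $\Pi$, we re-expand all series in powers of $1/(s-\omega-1)$. Until the end of Section 4.2, $y$ denotes this function. The substitution is an automorphism of $\mathcal V_k$ fixing $\mathcal V$, so it leaves $T_k$, $d$ and $\mathbf H_0$ unchanged. Now $y$ and $z^t=e^{ts}$, $t\ge0$, belong to $\mathcal A$. So do the entries of the truncation $\mathbf H^{(k)}=\sum_{l<k}\mathbf H_ly^l$.

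**Lemma 3.4.** *For $\omega$ large enough, the following hold.*

*(a) $\Delta$ and $1/\Delta$ are bounded on $\operatorname{Re}s\ge\omega$.*

*(b) There is a fundamental matrix $\Psi=\Phi C(s)$ of (3), holomorphic near $\Pi$ and bounded on $[0,1]\times\Pi$, with $\Psi_{\rm out}\to I$ as $|s|\to\infty$ in $\Pi$. The matrices $C^{\pm1}$ are bounded on vertical strips in $\Pi$.*

*(c) Set $\widetilde H=[\mathcal B\Psi,B]$. For every $k$, there is a square matrix $D_k$ over $\mathcal A$, invertible modulo $y^k\mathcal A$, such that $\widetilde HD_k\equiv\mathbf H^{(k)}$ modulo $y^k\mathcal A$.*

*(d) One has $z^\Theta G=\kappa\Psi\operatorname{adj}(\mathcal B\Psi)B$ and $z^\Theta\Delta=\kappa\det\mathcal B\Psi$, where $\kappa\in\mathcal A$ has a non-zero limit as $\operatorname{Re}s\to-\infty$.*

The proof is in Appendix A. We fix such an $\omega$, larger than the growth rate of free solutions.

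Under Assumption 3.2, part (c) shows that one maximal minor of $\widetilde HD_{d+1}$ has the form
$$y^dh_1+z^\theta h_2,\qquad h_1,h_2\in\mathcal A,\qquad\lim_{|s|\to\infty}h_1\ne0 .\tag{7}$$

**Remark 3.5.** Suppose that a maximal minor of $\mathbf H_0$ is a non-zero multiple of a single power of $z$. Then Assumption 2.2 is equivalent to $\operatorname{rank}H(s)=n$ for all $s\in\mathbb C$. Indeed, (a), (b) and (c) with $k=1$ give the required bound outside a compact part of each strip.

We now replace the initial state by a boundary source. Consider the PDE in (1) for $t\in\mathbb R$, with
$$\mathcal Bw(t,\cdot)=BU(t)+g(t),\qquad w=0\ \text{ for }t\ll0,\tag{8}$$
where $U,g\in L^2$ have compact support. For $\operatorname{Re}s\ge\omega$,
$$\hat w=\Phi(\mathcal B\Phi)^{-1}(B\hat U+\hat g).\tag{9}$$
If $w$ also has compact support in time, then $\hat w$ solves (3) and $\mathcal B\hat w=B\hat U+\hat g$ for every $s\in\mathbb C$.

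**Lemma 3.6.** *For each $w^0\in L^2$, there is $g\in L^2$, compactly supported in $t\le0$, such that the solution of (8) with $U=0$ satisfies $w(0,\cdot)=w^0$.*

*Proof.* We exchange the roles of $t$ and $x$, as in [16, 18]. Starting from $w^0$, solve the PDE forward with $w_{\rm in}=0$ and backward with $w_{\rm out}=0$. Replace the trace at $x=0$ by zero for $|t|>1+\max_j\theta_j$. With this trace as datum, solve the PDE as an evolution in $x$. By finite propagation speed, the new solution $w$ has compact support in time and agrees with the old one for $|t|<1$. Take $g=\mathbf 1_{t<0}\mathcal Bw$. ∎

## 4 Design of a Null Control in Minimal Time

### 4.1 Necessary conditions

Fix a compactly supported scalar function $\chi$ that vanishes for $t>0$, equals $1$ just to the left of $0$, and is smooth away from $0$. The next lemma extracts a formal solution from an $L^2$ solution, although the latter need not have any asymptotic expansion.

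**Lemma 4.1.** *Let $T\ge0$. If for each $j$ the equation $\widetilde HF=z^T\hat\chi\,e_j$ has a solution $F\in(\mathcal H^2)^{n+m}$, then $T\ge T_\infty$.*

*Proof.* Fix $k$. By Lemma 3.4(c), there are vectors $F',F''$ over $\mathcal H^2$ with
$$\mathbf H^{(k)}F'+y^kF''=z^T\hat\chi\,e_j .\tag{10}$$
We read this identity in the time domain. There, $z^af=f(\cdot+a)$, and $h=yf$ solves $h'-(\omega+1)h=f$.

Let $\mathcal G$ be the vector space of germs at $0$ of $L^2$ functions, modulo germs of Sobolev class $H^k$. Solving the above differential equation locally defines an action of $y$ on $\mathcal G$, with $y^k=0$. The classes of $\chi,y\chi,\dots,y^{k-1}\chi$ are linearly independent, since $y^i\chi$ has its first jump in its $i$-th derivative.

Choose a linear form $\ell$ on $\mathcal G$ with $\ell(y^{k-1}\chi)=1$ and $\ell(y^i\chi)=0$ for $i<k-1$. No continuity is required. Set
$$\pi(f)=\sum_{i<k}\ell(y^{k-1-i}f)\,y^i\in\mathbb C[y]/(y^k).$$
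Then $\pi(yf)=y\pi(f)$ and $\pi(\chi)=1$. To a function $f$ with transform in $\mathcal H^2$, associate the formal sum
$$[f]=\sum_{t\ge0}\pi\big(f(\cdot-t)\big)z^t ,$$
in which any set of exponents may occur. We have
$$[z^af]=z^a[f],\qquad[yf]=y[f],\qquad[\chi]=1 .$$
Thus (10) gives $\mathbf H[F']=z^Te_j$ modulo $y^k$. Multiplying by $1,y,\dots,y^{k-1}$ and letting $j$ vary, we obtain $\mathbf S_kX=z^TI_{kn}$, where the entries of $X$ are unrestricted sums $\sum_{t\ge0}a_tz^t$.

Such sums form a $\mathcal V$-module, because each coefficient of a product with an element of $\mathcal V$ is a finite sum. We may therefore use (6). It shows that the last row of $z^TP^{-1}$ contains only exponents at least $\delta_{kn}=T_k$. Since $P^{-1}$ is invertible over $\mathcal V$, its last row has an entry with non-zero constant term. Hence $T\ge T_k$. ∎

**Proposition 4.2.** *If (1) is null controllable in time $T$, then Assumption 2.2 holds and $T\ge T_\infty$. If moreover $m=1$ and Assumption 3.2 holds, then $T\ge\Theta$.*

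*Proof.* By the closed graph theorem, the null control of least norm depends boundedly on $w^0$. Given $g$ compactly supported in $t\le0$, apply this control to the state produced at time $0$ by (8). The resulting solution vanishes for $t\ge T$.

*The Hautus test.* Let $|\operatorname{Re}s|\le R$ and $\xi\in\mathbb C^n$, and take $g(t)=e^{st}\mathbf 1_{(-1,0)}(t)\xi$. Then
$$H(s)\begin{pmatrix}\hat w(s,0)\\-\hat U(s)\end{pmatrix}=\xi,\qquad|\hat w(s,0)|+|\hat U(s)|\le C_R|\xi| .$$
So $H$ has a uniformly bounded right inverse on the strip.

*The bound $T\ge T_\infty$.* Take $g=\chi e_j$ and write $\hat w=\Psi A$. The vector $A$ is holomorphic near $\Pi$ and equals $\Psi_{\rm out}^{-1}\hat w_{\rm out}$ for large $|s|$. Hence $F=z^T(A,-\hat U)$ has entries in $\mathcal H^2$, and Lemma 4.1 applies.

*The bound $T\ge\Theta$.* Let $m=1$, and suppose that $0<\varepsilon<\Theta-T$. Start from rest with $g=0$, apply a non-zero input on $(-\varepsilon,0)$, and then a null control. This gives a solution $(w,U)$ supported in $[-\varepsilon,T]$, with $U\ne0$.

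Up to signs and an exponential factor, the entries of $(G(0,s),\Delta(s))$ are the maximal minors of $H(s)$. This vector therefore never vanishes, and it spans the kernel of $[\mathcal B\Phi,-B]$. Consequently
$$(\hat w,\hat U)=f\cdot(G,\Delta)$$
with $f$ entire and not identically zero. An entire quotient of entire functions of exponential type has exponential type [15], and this applies to $f=\hat U/\Delta$. By Lemma 3.4(a), $e^{-\varepsilon s}f$ is bounded on $\operatorname{Re}s\ge\omega$.

Let $s\to-\infty$ along the real axis. By (7) and the Cauchy–Binet formula, the vector of maximal minors of $\widetilde H$ has norm at least a constant times $|s|^{-d}$. By Lemma 3.4(b) and (d), so does $z^\Theta(G_{\rm out},\Delta)$. Since $z^T(\hat w_{\rm out},\hat U)$ is bounded,
$$e^{-\varepsilon s}f(s)=O\big(|s|^de^{(\Theta-T-\varepsilon)s}\big)\longrightarrow0 .$$
The Phragmén–Lindelöf principle in the upper and lower quadrants of $\Pi$ shows that $e^{-\varepsilon s}f$ is bounded on $\mathbb C$. It is therefore constant, and hence zero. This is a contradiction. ∎

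### 4.2 Construction of the control

We first turn a formal solution of finite order into an exact Bézout identity.

**Proposition 4.3.** *Suppose that Assumptions 2.2 and 3.2 hold. Let $T\ge0$ and $J=\lfloor T/\theta\rfloor+1$. If $T\ge T_k$ for some $k\ge\max\{1,dJ\}$, then $\widetilde HY=z^TI_n$ for some matrix $Y$ over $\mathcal A$.*

*Proof.* Let $\mathcal I$ be the ideal of those $f\in\mathcal A$ for which $fI_n$ is a right multiple of $\widetilde H$ over $\mathcal A$. By Cramer's rule, it contains the maximal minors of $\widetilde H$ and of $\widetilde HD_{d+1}$. By (7), $y^dh_1\equiv-z^\theta h_2$ modulo $\mathcal I$. Taking the $J$-th power gives
$$y^kh_1^J\in z^{J\theta}\mathcal A+\mathcal I .\tag{11}$$

Take $X$ from Lemma 3.1 and delete its terms with exponent of $z$ at least $T+1$. The result $X'$ is a finite sum, so it has entries in $\mathcal A$. By Lemma 3.4(c),
$$\widetilde HD_kX'=z^TI+z^{T+1}E_1+y^kE_2$$
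with $E_1,E_2$ over $\mathcal A$.

Multiply by $h_1^J$ and use (11). With $\varepsilon=\min\{1,J\theta-T\}>0$, we find $E$ over $\mathcal A$ such that $z^T(h_1^JI+z^\varepsilon E)$ is a right multiple of $\widetilde H$. Multiplication by the adjugate gives
$$z^T\varphi\in\mathcal I,\qquad\varphi=\det(h_1^JI+z^\varepsilon E).$$

The function $|\varphi|$ is bounded below on some half-plane $\operatorname{Re}s\le-R$. On the remaining strip of $\Pi$, the maximal minors $\varphi_i$ of $\widetilde H$ satisfy $\inf\sum_i|\varphi_i|>0$, by Assumption 2.2 and Lemma 3.4(b).

Carleson's corona theorem [7] states that finitely many elements of $\mathcal A$ generate $\mathcal A$ if the sum of their moduli is bounded below. Hence $1=\psi\varphi+\sum_i\psi_i\varphi_i$ with $\psi,\psi_i\in\mathcal A$. Multiplying by $z^T$ gives $z^T\in\mathcal I$. ∎

This identity yields a control that acts from $t=-\infty$. We now shorten it to an interval of length $\Theta$.

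**Proposition 4.4.** *If $\widetilde HY=z^TI_n$ over $\mathcal A$ and $T\ge\Theta$, then (1) is null controllable in time $T$, with controls supported in $[T-\Theta,T]$.*

*Proof.* Given $w^0$, take $g$ from Lemma 3.6 and define
$$\begin{pmatrix}A\\-\hat U_0\end{pmatrix}=z^{-T}Y\hat g .$$
Then $z^TA$ and $z^T\hat U_0$ have entries in $\mathcal H^2$, and $(\mathcal B\Psi)A=B\hat U_0+\hat g$.

By Lemma 3.4(a), the multipliers $\Delta^{\pm1}$ are bounded and causal on the space of functions $f$ with $e^{-\omega t}f\in L^2(\mathbb R)$. Set
$$\gamma=\mathbf 1_{t<T-\Theta}\,\Delta^{-1}U_0,\qquad U=U_0-\Delta\gamma=\Delta\big(\mathbf 1_{t>T-\Theta}\,\Delta^{-1}U_0\big).$$
By causality, $U=0$ for $t<T-\Theta$. By Lemma 3.4(d),
$$z^T\hat U=z^T\hat U_0-(z^\Theta\Delta)(z^{T-\Theta}\hat\gamma)$$
has entries in $\mathcal H^2$, so $U=0$ for $t>T$.

Let $w$ solve (8) with this $U$ and $g$. Since $T-\Theta\ge0$, we have $w(0,\cdot)=w^0$. By (9), on the line $\operatorname{Re}s=\omega$,
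$$z^T\hat w=\Psi\,z^TA-(z^\Theta G)(z^{T-\Theta}\hat\gamma).$$
The right-hand side belongs to the Hardy space of $\Pi$ with values in $L^2(0,1)^n$. Hence $w=0$ for $t\ge T$. ∎

Propositions 4.2, 4.3 and 4.4 together give the main result.

**Theorem 4.5.** *Consider (1), with constant non-zero velocities and smooth $\Sigma$, under Assumption 3.2. Let $T_\infty$ be given by (5).*

1. *With one input, the system is null controllable in time $T$ if and only if Assumption 2.2 holds and $T\ge\max\{\Theta,T_\infty\}$. Under Assumption 2.2, therefore,*
$$T_*=\max\{\Theta,T_\infty\},$$
*and this time is attained when it is finite.*
2. *With any number of inputs and $T\ge\Theta$, the system is null controllable in time $T$ if and only if Assumption 2.2 holds and $T\ge T_\infty$. Under Assumption 2.2, one has $T_\infty\le T_*\le\max\{\Theta,T_\infty\}$.*

**Remark 4.6.** Under both assumptions, a finite $T_\infty$ is found in finitely many steps. If $k\ge d(\lfloor T_k/\theta\rfloor+1)$, then Proposition 4.3 and Lemma 4.1 give $T_\infty=T_k$. In case 1, a finite $T_*$ is also the best settling time of a feedback law. It is achieved by sampling the state with period $T_*$ and applying the null control of least norm.

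### 4.3 Chains actuated at a junction

For (2), the matrix $M$ has one $2\times2$ block per subsystem, and $M_0=I$. The formal solutions on subsystem $i$ are
$$\begin{pmatrix}u_i\\v_i\end{pmatrix}=\begin{pmatrix}M^{uu}&M^{uv}\\M^{vu}&M^{vv}\end{pmatrix}\begin{pmatrix}z^{(1-x)/\lambda_i}\alpha_i\\z^{x/\mu_i}\beta_i\end{pmatrix}.$$
The amplitudes $\alpha_i,\beta_i$ index the first $2N$ columns of $\mathbf H$. With $y=1/s$ again, (4) gives
$$M^{uv}=\sum_{l\ge0}\Big(\frac{\mu_i\,y}{\lambda_i+\mu_i}\Big)^{l+1}(-\lambda_i\partial_x)^l\big(\sigma_i^+M^{vv}\big).\tag{12}$$
Thus, if $\sigma_i^+$ vanishes to order exactly $p\in\{0,1,\dots,\infty\}$ at a point, then $M^{uv}$ has order exactly $p+1$ in $y$ there. The same holds for $\sigma_i^-$ and $M^{vu}$.

Under the conditions on the coefficients $q_{ij}$ used in [4], no waiting is needed.

**Proposition 4.7.** *Consider (2) with $N\ge2$, $q_{11}\ne0$ and $q_{i,i-1}\ne0$ for $i\ge2$, under Assumption 3.2. It is null controllable in time $T$ if and only if $\operatorname{rank}H(s)=2N$ for all $s$ and $T\ge\Theta$.*

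*Proof.* Delete the column $\alpha_N$ of $\mathbf H$ and expand the determinant along $B$. The remaining matrix is block triangular, with the following diagonal blocks.

- The condition on $v_N(1)$, in the unknown $\beta_N$, gives $z^{1/\mu_N}(1+O(y))$.
- For $2\le i<N$, the conditions on $u_{i+1}(0)$ and $v_i(1)$, in $(\alpha_i,\beta_i)$, have determinant $\pm z^{1/\mu_i}(q_{i+1,i}+O(y))$.
- The conditions on $u_2(0)$ and $u_1(0)$, in $(\alpha_1,\beta_1)$, have determinant $\pm q_{21}q_{11}+O(y)$.

By Cramer's rule and Lemma 3.1, $T_\infty\le\sum_{i\ge2}1/\mu_i<\Theta$. Remark 3.5 applies to the same minor, and Theorem 4.5 concludes. ∎

Now take $N=2$ and $q_{11}=\rho_{22}=0$. Let $F_1(s)=u_1(1)$ for the solution of (3) with $(u_1,v_1)(0)=(0,1)$. Let $F_0(s)=u_2(0)-q_{22}v_2(0)$ for the solution with $(u_2,v_2)(1)=(1,0)$.

**Theorem 4.8.** *Consider (2) with $N=2$, smooth couplings, $q_{11}=\rho_{22}=0$ and $q_{21}q_{22}\ne0$. Suppose that:*

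- *$\sigma_1^+$ vanishes to order exactly $p\le\infty$ at $0$, and to order at least $p$ at $1$;*
- *$\sigma_2^-$ vanishes to order exactly $p'<\infty$ at $1$;*
- *$F_0$ and $F_1$ have no common zero.*

*Then Assumption 2.2 holds, and*
$$T_*=\max\left\{\tau_1+\tau_2,\ \ \max\Big\{\frac1{\lambda_1},\frac1{\mu_2}\Big\}+\Big\lceil\frac{p+1}{p'+1}\Big\rceil\tau_2\right\}.\tag{13}$$
*For $p=\infty$, the chain is not null controllable in any time.*

*Proof.* Put $a=p+1$, $b=p'+1$ and $t_0=\max\{1/\lambda_1,1/\mu_2\}$, with $y^\infty=0$. Each symbol $*$ below denotes some unit of $\mathbb C[[y]]$.

The actuated row of $\mathbf H$ can always be solved using the column $B$. By (12), the other three rows, with right-hand sides $g_i$, read
$$\begin{aligned}*z^{1/\lambda_1}\alpha_1+*y^a\beta_1&=g_1,\\ *z^{1/\mu_2}\beta_2+*y^b\alpha_2&=g_2,\\ *z^{1/\lambda_2}\alpha_2+*\beta_2+*\alpha_1+h\,y^az^{1/\mu_1}\beta_1&=g_3,\end{aligned}\tag{14}$$
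where $h\in\mathbb C[[y]]$.

*The assumptions.* Deleting the positive powers of $z$ shows that Assumption 3.2 holds if $p<\infty$. At $y=0$, the minor in $(\alpha_1,\alpha_2,\beta_2)$ is a non-zero multiple of $z^{1/\lambda_1+\tau_2}$, so Remark 3.5 applies. The kernel of $H(s)$ is parametrized by the pairs $(v_1(0),u_2(1))$ with
$$q_{21}F_1(s)v_1(0)=F_0(s)u_2(1).$$
It has dimension one, so $H(s)$ has full rank and Assumption 2.2 holds.

*Reduction to one equation.* Let $T=t_0+L$ with $L\ge0$. We ask whether (14) is solvable over $\mathcal V_k$ for all $g_i\in z^T\mathcal V_k$. Negative powers of $z$ are allowed in intermediate computations.

The first equation is solvable exactly when $y^a\beta_1=z^{1/\lambda_1}y^a\beta$ with $\beta\in\mathcal V_k$. It then gives $\alpha_1=*z^{-1/\lambda_1}g_1+*y^a\beta$. Let $\xi$ be the first term of the third equation. Eliminating $\alpha_1$ and $\beta_2$, we find that (14) is solvable if and only if there is $\xi$ with
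$$\xi\in z^{1/\lambda_2}\mathcal V_k,\qquad\eta\xi\in\mathcal V_k,\qquad(1-\eta)\xi-\gamma\in y^a\mathcal V_k .\tag{15}$$
Here $\eta=*y^bz^{-\tau_2}$, and $\gamma=g_3+*z^{-1/\lambda_1}g_1+*z^{-1/\mu_2}g_2$ ranges over all of $z^L\mathcal V_k$.

*Computation of $T_\infty$.* Let $p<\infty$, $J=\lceil a/b\rceil$ and $k\ge a+b$. If $L\ge J\tau_2$, then $\xi=\sum_{l<J}\eta^l\gamma$ satisfies (15).

Conversely, suppose that (15) holds for $\gamma=z^L$. Since $\eta$ is nilpotent,
$$\eta\xi\equiv\sum_{l\ge1}\eta^lz^L\pmod{y^{a+b}} .$$
As $Jb<a+b$, the monomial $y^{Jb}z^{L-J\tau_2}$ occurs in $\eta\xi$. This forces $L\ge J\tau_2$. Hence $T_k=t_0+J\tau_2$ for all $k\ge a+b$, and Theorem 4.5 gives (13).

If $p=\infty$, the congruence is an equality. It forces $L\ge l\tau_2$ whenever $lb<k$. Hence $T_\infty=\infty$, and the first part of Proposition 4.2, which does not use Assumption 3.2, concludes. ∎

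**Example 4.9.** Let $\sigma_1^-=0$ and $\sigma_1^+\not\equiv0$. Then
$$F_1(s)=\frac1{\lambda_1}\int_0^1\sigma_1^+(x)\,e^{sx/\mu_1-s(1-x)/\lambda_1}\,dx$$
has countably many zeros. At each of them, $F_0$ vanishes for at most one value of $q_{22}$. The last hypothesis of Theorem 4.8 therefore holds for all $q_{22}$ outside a countable set.

Take such a $q_{22}\neq0$, unit velocities and $\sigma_2^-=1$, so that $\Theta=4$. Then
$$\sigma_1^+=(x(1-x))^p\ \text{ gives }\ T_*=\max\{4,2p+3\},\qquad\sigma_1^+=e^{-1/(x(1-x))}\ \text{ gives }\ T_*=\infty .$$
Constant non-zero $\sigma_1^+$ and $\sigma_2^-$ already give $T_*>\Theta$ in (13) when $1/\mu_2>\tau_1$. Cutting the second subsystem in two, with $q_{32}=\rho_{23}=1$ and no reflection at the cut, turns each of these examples into a chain of three PDEs of the form studied in [4].

## 5 Conclusion

For a single-input network with constant velocities and smooth couplings of finite type, null controllability is decided by a uniform Hautus test and by the number $T_\infty$. When the test holds, the minimal time is $\max\{\Theta,T_\infty\}$. For finite-type chains that pass the test, the conditions on the $q_{ij}$ in [4] give $T_*=\Theta$. If $q_{11}=0$, no bound in terms of the transport times exists. Two cases are not covered here: the exact minimal time with several inputs when it lies below $\Theta$, and sufficient conditions when Assumption 3.2 fails.

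## Appendix A. Proof of Lemma 3.4

**Part (a).** Let $S_-=\{j:c_j<0\}$. The determinant $\det\Phi_{\rm in}$ is the principal minor of $\Phi(1,s)$ indexed by $S_-$. For $|S|=|S_-|$, let $\zeta_S(x)$ be $e^{-s\Theta_-x}$ times the minor of $\Phi(x,s)$ with rows $S$ and columns $S_-$. These functions solve
$$\zeta'=(-s\Gamma+\Omega(x))\zeta,\qquad\Gamma=\operatorname{diag}\Big(\Theta_-+\sum_{j\in S}\frac1{c_j}\Big),$$
with $\Omega$ bounded and independent of $s$. The entry of $\Gamma$ for $S=S_-$ is zero, and the others are positive.

Gronwall's lemma bounds $\zeta$ uniformly on $\operatorname{Re}s\ge0$. The components with $S\ne S_-$ start from zero, so they are $O(1/\operatorname{Re}s)$ by Duhamel's formula. Hence, uniformly as $\operatorname{Re}s\to+\infty$,
$$e^{-s\Theta_-}\det\Phi_{\rm in}\longrightarrow\exp\int_0^1\Omega_{S_-S_-}\ne0 .$$
Integrating each component of (3) from its inlet gives $\Phi_{\rm out}\Phi_{\rm in}^{-1}=O(1/\operatorname{Re}s)$. So $\Delta$ has the same non-zero limit, which proves (a).

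The symmetry $(s,\Lambda,\Sigma)\mapsto(-s,-\Lambda,-\Sigma)$ exchanges inlets and outlets. It gives, uniformly in $\operatorname{Im}s$,
$$e^{s\Theta_+}\det\Phi_{\rm out}\ \text{ has a non-zero limit as }\operatorname{Re}s\to-\infty.\tag{16}$$

**An estimate.** For $s\in\Pi$ with $|s|$ large, every solution of $sW+\Lambda W'-\Sigma W=f$ satisfies
$$\|W\|_\infty\le C_0\big(|W_{\rm out}|+\|f\|_\infty\big),\tag{17}$$
with $C_0$ independent of $s$. To see this, write $W=(M_0+M_1/s)\widetilde W$. By (4),
$$\widetilde W'+s\Lambda^{-1}\widetilde W=O(1)f+O(1/s)\widetilde W,\qquad W_{\rm out}=M_{0,\rm out}\widetilde W_{\rm out}+O(1/s)\|\widetilde W\|_\infty .$$
Integrate each component from its outlet. The exponentials that occur are $e^{ts}$ with $0\le t\le\theta_j$, which are bounded on $\Pi$. The terms of order $1/s$ can be absorbed, and (17) follows.

**Part (b).** By (17), $\Phi_{\rm out}$ is invertible and $\Phi\Phi_{\rm out}^{-1}$ is bounded for large $|s|$ in $\Pi$. So $\det\Phi_{\rm out}$ has finitely many zeros in $\Pi$.

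If $s_0$ is one of them, choose a rank-one orthogonal projection $P_0$ with $P_0\Phi_{\rm out}(s_0)=0$, and set
$$r_0=I-P_0+\frac{s-s_0}{s-\omega-1}P_0 .$$
Then $r_0^{-1}\Phi_{\rm out}$ is entire, and its determinant has one zero fewer in $\Pi$, counting multiplicity. After finitely many such steps, $\Phi_{\rm out}=rC^{-1}$. Here $r$ is rational and bounded on $\Pi$, $r(\infty)=I$, and $C$ is holomorphic and invertible near $\Pi$.

The matrix $\Psi=\Phi C$ equals $\Phi\Phi_{\rm out}^{-1}r$ for large $|s|$. It is therefore bounded on $[0,1]\times\Pi$, and $\Psi_{\rm out}=r$. Both $C=\Psi(0,\cdot)$ and $C^{-1}=r^{-1}\Phi_{\rm out}$ are bounded on vertical strips in $\Pi$.

**Part (c).** By (4), the matrix $W^{[k]}=\sum_{l\le k}M_ls^{-l}Z$ solves (3) up to $O(|s|^{-k})$ on $\Pi$. Applying (17) to its difference with the exact solution that has the same outlet values gives
$$\Psi\,r^{-1}W^{[k]}_{\rm out}=W^{[k]}+O(|s|^{-k}).$$
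The matrix $r^{-1}W^{[k]}_{\rm out}$ is a combination of $1,z^{\theta_1},\dots,z^{\theta_n}$ whose coefficients are rational and regular at infinity. Expand these coefficients in $y=1/(s-\omega-1)$ and keep the powers below $k$.

The result $V_k$ has entries in $\mathcal A$ and equals $M_{0,\rm out}$ modulo $y\mathcal A$. A finite Neumann series inverts it modulo $y^k\mathcal A$. With $D_k=\operatorname{diag}(V_k,I_m)$, the difference $\widetilde HD_k-\mathbf H^{(k)}$ is holomorphic near $\Pi$ and is $O(|s|^{-k})$. Its entries therefore lie in $y^k\mathcal A$.

**Part (d).** Since $\Psi=\Phi C$, we have
$$\Psi\operatorname{adj}(\mathcal B\Psi)=(\det C)\,\Phi\operatorname{adj}(\mathcal B\Phi),\qquad\det\mathcal B\Psi=\det C\,\det\mathcal B\Phi .$$
The identities in (d) thus hold with
$$\kappa=\frac{e^{s\Theta_+}}{\det C}=\frac{e^{s\Theta_+}\det\Phi_{\rm out}}{\det r}.$$
This function is bounded on vertical strips in $\Pi$ by (b), and has a non-zero limit as $\operatorname{Re}s\to-\infty$ by (16). ∎
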